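# Stochastic Gradient Descent Learns Linear Dynamical Systems at the Square Root of the Least-Squares Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate at which the projected stochastic gradient method of Hardt, Ma and Recht learns a linear dynamical system. From $N$ sequences of length $T$, generated by a system of order $n$ with noise variance $\sigma^2$, the excess risk is $\Theta\big(n/N+\sqrt{\sigma^2n/(TN)}\big)$. The lower bound holds for every schedule of step sizes up to order $1/n$, every schedule of batch sizes, and every averaging of the iterates. Least squares on the same data attains $\sigma^2n/(TN)$ up to a logarithm. Thus the known dependence on the order can be improved substantially, but the square root cannot be removed.

## 1 Introduction

Recurrent models are usually trained by stochastic gradient descent (SGD), often with a single pass over the data. For linear regression, one pass costs little: averaged SGD has excess risk $O(1/N)$ however badly the problem is conditioned. It is natural to ask whether this remains true once the model has a trainable memory.

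The simplest such model is the linear time-invariant system
$$h_{t+1}=Ah_t+Bx_t,\qquad y_t=Ch_t+Dx_t+\xi_t ,$$
with scalar inputs and outputs, a hidden state of dimension $n$, and noise of variance $\sigma^2$. A learner sees $N$ input-output sequences of length $T$ and fits a system of the same form. Its *excess risk* $\mathcal E$ is its mean squared prediction error on a new sequence, minus $\sigma^2$.

Hardt, Ma and Recht (2018) proved that projected SGD solves this non-convex problem for *acquiescent* systems, whose denominator polynomial takes values in a fixed wedge of the complex plane. Their Theorem 5.1 gives
$$\mathbb E\,\mathcal E=O\left(\frac{n^2}{N}+\sqrt{\frac{n^5+\sigma^2n^3}{TN}}\right).\tag{1.1}$$
They expected the powers of $n$ to be loose and left sharper bounds open. The square root also looks suspect. It comes from a generic argument that ignores the least-squares structure, and the minimizer of the empirical risk has error of order $1/N$.

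In this work we find the correct powers of $n$ and show that the square root belongs to the algorithm.

### 1.1 Our results

We study the same algorithm, parameterization and class of systems, with Gaussian inputs and noise. Put
$$r=\frac nN+\sqrt{\frac{\sigma^2n}{TN}} .$$

**Theorem 1.1 (Informal).** *Let $T\ge\max\{8n,\sigma^2n\}$ and $N\ge n^2$. With a constant step size, projected SGD learns every acquiescent system with excess risk $O(r)$. There is an acquiescent system on which its excess risk is $\Omega(r)$ for all step sizes $\eta_k\le c_0/n$, all batch sizes, and all averages of the iterates.*

The bounds match in all four parameters, with no logarithmic factors. The schedule may be tuned to the hard system. If the steps are also at most $c_0/\log^5N$, the schedule may depend on the whole past, and still no iterate is good. By comparison, least squares over the same model has excess risk $O(\sigma^2n\log(T/n)/(TN))$ for large $N$ (Proposition B.1).

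The scale $1/n$ is the inverse of the largest curvature in the class. The steps used for (1.1) are $O(1/n^2)$.

The lower bound also shows that the rate $\mathrm{poly}/(TN)$, stated without a full proof for multi-input systems in Theorem 7.2 of Hardt et al., needs a square root.

### 1.2 Larger steps and separate learning rates

One might try to escape the lower bound by taking larger steps. One might also rescale the outputs, which amounts to giving $A$ and $C$ different learning rates. Neither improves the dependence on $N$.

**Theorem 1.2 (Informal).** *At order one, with $\hat D$ kept bounded, every initialization and every deterministic sequence of step sizes, however large, has worst-case excess risk $\Omega(N^{-1/2})$ at each iterate. At order two, there are a system of constant gain and an initialization for which the same bound holds for small adaptive steps, whatever the ratio of the two learning rates.*

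Our results have limits. The sharp dependence on $n$ is proved only for steps up to $c_0/n$, and the term $n/N$ uses this restriction. The hard system depends on $N$, as is usual for worst-case bounds. We make no claim about momentum, adaptive preconditioning, or several passes over the data.

### 1.3 Related work

The link between passivity and the shape of the output-error risk goes back to Söderström and Stoica (1982) and Bazanella et al. (2008). Hardt et al. turned it into a finite-sample guarantee through weak quasi-convexity. Our upper bound uses their gradient identity. It also uses the familiar device of charging part of the gradient variance to the current error, as in Gower et al. (2021). Later work on system identification obtains parametric rates by regression on the impulse response (Oymak and Ozay, 2019; Sarkar et al., 2021). We know of no earlier lower bound on the rate of SGD for acquiescent systems.

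Oracle lower bounds for weakly quasi-convex functions are due to Hinder et al. (2020) and, in the stochastic case, Saad et al. (2025). They use specially constructed functions and do not transfer to our problem, where fast estimators exist.

Averaged SGD is asymptotically efficient at a fixed non-degenerate optimum (Polyak and Juditsky, 1992). For linear least squares its $1/N$ rate is uniform in the conditioning (Bach and Moulines, 2013), although the last iterate is sensitive to the schedule (Ge et al., 2019). We show that this uniformity fails as soon as one pole is trained. Ben Arous et al. (2021) and Kovačević et al. (2026) study limits of one-pass SGD in single-index models. There the obstacle is a random start in high dimension, whereas ours is present at order one.

The effect behind our lower bound is known. Label noise moves SGD along a manifold of minimizers so as to decrease the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021). Li et al. (2022), building on Katzenberger (1991), derive this motion in the limit of small constant steps, by following a quantity that gradient flow conserves. Our potential starts from a second-order version of their idea, including the Lyapunov equation. We turn it into a one-step inequality that holds on the whole parameter set, allows projection and arbitrary schedules, and loses no factor of $n$.

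### 1.4 Proof overview

We first give a heuristic. The hard system has a small gain $\varepsilon$ and a pole away from zero. Write $\nu^2\approx\sigma^2n/T$ for the variance of the gradient noise.

The gradient with respect to $\hat A$ is proportional to $\hat C$, so the signal moves the pole by about $\eta\varepsilon^2$ per step. Meanwhile, noise adds about $\eta\nu^2$ to $\|\hat C\|^2$. The model can reduce the resulting spurious output by shortening its memory, which pulls the poles toward zero by about $\eta^2\nu^2$ per step. For any step size, the net progress is at most
$$\eta\varepsilon^2-\eta^2\nu^2\le \frac{\varepsilon^4}{4\nu^2}.$$
The pole is therefore out of reach when $\varepsilon^2\ll\nu/\sqrt N$.

This argument assumes that $\hat C$ is in equilibrium, which a changing schedule can prevent. The proof in Section 4 uses instead a potential that accounts for the future effect of the present $\hat C$. Its drift has the right sign because of acquiescence (Lemma 4.3). The assumption that makes SGD converge is thus also what lets us prove that it is slow.

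### 1.5 Preliminaries

Let $z$ denote the unit delay. In controllable canonical form a system has parameters $\theta=(a,b)\in\mathbb R^n\times\mathbb R^{n+1}$. Here $a$ determines $A$, $b_0=D$, and $b_1,\dots,b_n$ are the entries of $C$ in reverse order. Write $a(z)=\sum_{i=1}^na_iz^i$, $b(z)=\sum_{i=1}^nb_iz^i$, $q_a=1+a(z)$ and $w=1/q_a$. The transfer function is
$$G_\theta=b_0+b(z)\,w .$$
We identify a power series with its coefficient sequence. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

Fix $\tau_0>0$, $0<\tau_1<1<\tau_2$ and $\alpha\in[1/2,1]$. The wedge and the acquiescent set, which we take to be closed, are
$$\mathcal C=\{u:\Re u\ge(1+\tau_0)|\Im u|,\ \tau_1\le\Re u\le\tau_2\},\qquad \mathcal B=\{a: q_a(z)\in\mathcal C\text{ for }|z|\le1/\alpha\}.$$
The set $\mathcal B$ is convex and contains $0$. From now on $c$ and $C$ denote positive constants that depend only on $\tau_0,\tau_1,\tau_2$ and may change from line to line. The wedge has opening less than $\pi/2$, so
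$$c\le|q_a(z)|\le C,\qquad \Re\frac{q_{a'}(z)}{q_a(z)}\ge c\qquad(a,a'\in\mathcal B,\ |z|\le1).\tag{1.2}$$
Fix $\rho\in(0,1/4]$ so that the closed disk of radius $2\rho$ around $1$ lies in the interior of $\mathcal C$. Then $1\pm\rho z$ are acquiescent denominators.

The true system is $G=G_{\theta^*}$, with $a^*\in\mathcal B$ and $\|b^*\|\le1$. Inputs are independent $N(0,1)$, noise variables are independent $N(0,\sigma^2)$, and initial states are zero (but see Remark 3.2). Throughout, $T$ is a multiple of $4$ with $T\ge\max\{8n,\sigma^2n\}$. The excess risk is
$$\mathcal E(\theta)=\sum_{j<T}(1-j/T)\,(G_\theta-G)_j^2 .$$

**Algorithm 1 (projected SGD).** Start at $\theta_0=0$. At step $k$:

1. Draw $m_k$ fresh sequences, subject to $\sum_km_k\le N$.
2. Let $g=(g_a,g_b)$ be the gradient of the average of $\frac12(\hat y_t-y_t)^2$ over these sequences and over $T/4<t\le T$.
3. Update $a\leftarrow\Pi_{\mathcal B}(a-\eta_kg_a)$ and $b\leftarrow b-\eta_kg_b$, where $\eta_k\ge0$.

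With $m_k=1$ and a constant step, this is Algorithm 1 of Hardt et al.

## 2 Risk and gradients at a finite horizon

We work with the exact loss at horizon $T$, so that no truncation error arises. Put $T'=3T/4$ and
$$\langle F,F'\rangle_T=\sum_{j<T}\omega_jF_jF'_j,\qquad \omega_j=\min\{1,(T-j)/T'\}.$$
Write $E=G_\theta-G$ and $e=\|E\|_T$. Then $\frac34e^2\le\mathcal E(\theta)\le e^2$. Also $\|F\|_T=\|F\|$ when $F$ is a polynomial of degree at most $2n$.

**Lemma 2.1.** *Let $\phi$ have real coefficients and be analytic near the closed unit disk. For every real power series $F$,*
$$\|\phi F\|_T\le\max_{|z|=1}|\phi|\cdot\|F\|_T,\qquad \langle F,\phi F\rangle_T\ge\min_{|z|=1}\Re\phi\cdot\|F\|_T^2 .$$

*Proof.* Let $P_j$ be truncation at degree $j$. The weights $\omega_j$ are non-increasing, so $\langle\cdot,\cdot\rangle_T$ is a non-negative combination of the forms $\langle P_j\cdot,P_j\cdot\rangle$. For each of these, use $P_j(\phi F)=P_j(\phi P_jF)$ and Parseval's identity. ∎

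By (1.2), multiplication by $w$ changes $\|\cdot\|_T$ by at most a constant factor in either direction. Hence the symmetric matrix $H=H(a)$ defined by $b^\top Hb=\|G_\theta\|_T^2$ satisfies
$$cI\preceq H\preceq CI.\tag{2.1}$$

For a batch of size $m$, put $s^2=\sigma^2/(mT')$ and $\nu^2=ns^2\le4/3$. Let $Jd$ be the derivative of $G_\theta$ in the direction $d$.

**Lemma 2.2.** *Let $a\in\mathcal B$. For every direction $d$,*
$$\mathbb E\langle d,g\rangle=\langle Jd,E\rangle_T,\qquad 0\le\mathbb E\langle d,g\rangle^2-s^2\|Jd\|_T^2\le3e^2\|Jd\|_T^2 .$$
*In particular, $\mathbb E\,g_bg_b^\top-s^2H$ is positive semidefinite with trace at most $Cne^2$, and*
$$\mathbb E\|g_b\|^2\le C(ne^2+\nu^2),\qquad \mathbb E\|g_a\|^2\le C\|b\|^2(ne^2+\nu^2).$$
*For $p\ge2$, the $L^p$ norm of each of $\langle d,g\rangle$, $\|g_a\|$ and $\|g_b\|$ is at most $p$ times its $L^2$ norm.*

*Proof.* Let $XF$ list the outputs of the filter $F$ on the batch at times $t>T/4$, divided by $\sqrt{mT'}$. Then $\mathbb E\langle XF,XF'\rangle=\langle F,F'\rangle_T$. The loss is $\frac12\|XE-\zeta\|^2$, where $\zeta\sim N(0,s^2I)$ is independent of $X$. Thus
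$$\langle d,g\rangle=\langle XJd,XE\rangle-\langle XJd,\zeta\rangle .$$
The first display follows from Cauchy–Schwarz and the bound $\mathbb E\|XF\|^4\le3\|F\|_T^4$ for Gaussian vectors.

Next sum over coordinate directions. The partial derivatives in $b$ have Gram matrix $H$. Those in $a$ are $-z^ib(z)w^2$, of norm at most $C\|b\|$.

Finally, a polynomial $P$ of degree at most two in Gaussian variables satisfies $\|P\|_p\le(p-1)\|P\|_2$ by hypercontractivity (Janson, 1997, Chapter 5). Minkowski's inequality extends this to the vector norms. ∎

At the system $a^*=0$, $b^*=n^{-1/2}(0,1,\dots,1)$, the unit direction $d$ that raises all $a_i$ equally has $\|Jd\|_T^2\ge2n/3$. This is the curvature mentioned in Section 1.1.

## 3 Learning acquiescent systems at rate $r$

We begin with the upper bound. Here and below, $c_0$ is a sufficiently small constant.

**Theorem 3.1.** *Run Algorithm 1 with $m_k=1$ and $\eta=\min\{c_0/n,\sqrt{T/(\sigma^2nN)}\}$. For every true system, an iterate $\hat\theta$ chosen uniformly from $\theta_0,\dots,\theta_{N-1}$ satisfies $\mathbb E\,\mathcal E(\hat\theta)\le Cr$.*

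The algorithm does not constrain $b$, and the variance of $g_a$ grows like $\|b\|^4$. We therefore add a quartic term to the usual potential.

*Proof.* Differentiating gives the identity of Hardt et al. (Lemma 3.3),
$$J(\theta-\theta^*)=E_0+\frac{q_{a^*}}{q_a}(E-E_0),$$
where $E_0$ is the constant term of $E$. By (1.2) and Lemmas 2.1 and 2.2, $\mathbb E\langle\theta-\theta^*,g\rangle\ge ce^2$.

By (2.1), $c\|b\|-C\le e\le C(1+\|b\|)$. Also by (2.1), there is a constant $R$ such that
$$\mathbb E\langle b,g_b\rangle=\langle G_\theta,G_\theta-G\rangle_T\ge c\|b\|^2\qquad\text{whenever }\|b\|\ge R.$$
Let
$$\Phi(\theta)=\|\theta-\theta^*\|^2+(\|b\|^2-R^2)_+^2 .$$
Projection does not increase $\Phi$. The gradient of its second term is $12u^2$-Lipschitz on the ball of radius $u$. So for $\eta\le1/n$, Lemma 2.2 bounds the expected change of $\Phi$ in one step by
$$-c\eta\big(e^2+\|b\|^2(\|b\|^2-R^2)_+\big)+C\eta^2(1+e^2)(ne^2+\nu^2).$$
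The first bracket is at least $ce^2(1+e^2)$, as one sees by treating $\|b\|\le2R$ and $\|b\|>2R$ separately. For $\eta\le c_0/n$ the expected change is therefore at most $-c\eta e^2+C\eta^2\nu^2$.

Since $\Phi(0)\le C$, summing over the steps gives
$$\mathbb E\,\mathcal E(\hat\theta)\le C\Big(\frac1{\eta N}+\eta\nu^2\Big)\le Cr .\qquad∎$$

**Remark 3.2.** Unknown initial states can be allowed. Suppose each is fixed before its sequence is drawn, and its free response after time $T/4$ has total energy at most $\sigma^2$. This shifts $\zeta$ by a fixed vector of norm at most $s$. The mean of $g$ is unchanged, and the upper bounds on its moments change by a constant factor. So Theorem 3.1 still holds.

## 4 The cost of gradient noise

We now prove that Theorem 3.1 is tight. The hard system is
$$G(z)=\frac{\varepsilon z^n}{1+\rho z},\qquad \varepsilon^2=c_*r,\tag{4.1}$$
where $c_*\le1/2$ is a small constant. We assume $N\ge\max\{n^2,3\}$, which gives $n\varepsilon^2\le1$.

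**Theorem 4.1.** *Run Algorithm 1 on the system (4.1).*

*(a) Let $\eta_k\le c_0/n$ and $m_k$ be any deterministic sequences. Let $\hat\theta$ be a convex combination of the iterates, with weights independent of the data. Then $\mathcal E(\hat\theta)\ge cr$ with probability at least $3/5$.*

*(b) Let $\eta_k\le c_0/\max\{n,\log^5N\}$ and $m_k$ be arbitrary functions of the earlier batches. With probability at least $1-2/N$, every $\hat\theta$ in the convex hull of the iterates has $\mathcal E(\hat\theta)\ge cr$.*

*Both statements remain true if $\hat b$ is afterwards replaced by any other vector.*

The proof has three ingredients. A model with small $a$ has large risk (Lemma 4.2). The noise pulls $a$ toward zero (Lemma 4.3). A potential turns this pull into a one-step inequality (Lemma 4.4).

**Lemma 4.2.** *There is a constant $\delta\in(0,1]$ such that $e\ge\rho\varepsilon/4$ for every $b$ and every $a\in\mathcal B$ with $\|a\|\le\delta$.*

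*Proof.* The coefficient of $z^{n+1}$ in $G$ is $-\rho\varepsilon$. In $G_\theta$ it equals the corresponding coefficient of $b(z)(w-1)$. Since $w-1=-a(z)w$, its absolute value is at most
$$\|b\|\,\|w-1\|\le C\delta\|G_\theta\|_T\le C\delta(e+2\varepsilon).$$
So $e\ge\rho\varepsilon-C\delta(e+2\varepsilon)$. Choose $\delta$ with $C\delta\le\rho/4$. ∎

### 4.1 The direction of the drift

The derivative of $G_\theta$ in the radial direction $(a,0)$ is $b(z)w(w-1)$. Define symmetric matrices $K=K(a)$ and $M=M(a)$ by
$$b^\top Kb=\langle b(z)w(w-1),\,b(z)w\rangle_T,\qquad HM+MH=2K .$$
Then $b^\top MHb=b^\top Kb$ and $\operatorname{tr}(MH)=\operatorname{tr}K$.

**Lemma 4.3.** *For $a,a'\in\mathcal B$,*
$$\operatorname{tr}K(a)\ge cn\|a\|^2,\qquad\|M(a)\|\le C,\qquad\|M(a)-M(a')\|\le C\sqrt n\,\|a-a'\| .$$

*Proof.* For $1\le i\le n$ let $F^{(i)}=z^i(w-1)=-z^ia(z)w$. The series $wF^{(i)}$ has no $z^i$ term, so
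$$K_{ii}=\langle wF^{(i)},z^iw\rangle_T=\langle wF^{(i)},F^{(i)}\rangle_T .$$
By (1.2) with $a'=0$, we have $\Re w\ge c$. Lemma 2.1 gives $K_{ii}\ge c\|F^{(i)}\|_T^2\ge c\|a\|^2$, because $z^ia(z)$ has degree at most $2n$. Since $K_{00}=0$, the first claim follows.

By Lemma 2.1, $H$ and $K$ are bounded. They change by at most $C\max_{|z|=1}|q_a-q_{a'}|\le C\sqrt n\|a-a'\|$ when $a$ is replaced by $a'$. The solution of $HM+MH=W$ is $\int_0^\infty \exp(-tH)W\exp(-tH)\,dt$, of norm at most $C\|W\|$ by (2.1). Apply this to $M$, and then to
$$H(M-M')+(M-M')H=2(K-K')-(H-H')M'-M'(H-H'),$$
where primes denote values at $a'$. ∎

### 4.2 A potential for arbitrary schedules

Put $h=\delta^2/5$, $\beta=\|b\|$ and $U=\beta^2+n\beta^4$. For constants $\mu\le1\le\Lambda$, define
$$V(\theta)=\|a\|^2-b^\top M(a)\,b+\mu\beta^2+\Lambda n\beta^4 .$$
The second term cancels the leading effect of $b$ on $\|a\|^2$. The last two terms absorb errors. Once $\Lambda$ is fixed and large enough,
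$$\|a\|^2+n\beta^4-h\le V\le\|a\|^2+CU .\tag{4.2}$$

**Lemma 4.4.** *There are constants $\mu,\Lambda,c_0$ with the following property. Take one step with $\eta\le c_0/n$ from any $\theta\in\mathcal B\times\mathbb R^{n+1}$. Then $V$ increases by at most a random variable $Z$ with*
$$\mathbb EZ\le-c\eta U-c\eta^2\nu^2\,(V-h/4)+C\eta\varepsilon^2 .\tag{4.3}$$
*If $V\le4h$, then also, for all $p\ge2$,*
$$\|Z\|_p\le Cp^4\big(\eta\sqrt U+\eta\varepsilon^2+\eta^2\nu^2\big).\tag{4.4}$$
*None of these constants depends on $c_*$.*

*Proof.* Let $(a',b')$ be the next iterate and let $Q=\mu I-M(a)$. Since $0$ and $a$ lie in $\mathcal B$, we have $\|a'\|\le\|a-\eta g_a\|$ and $\|a'-a\|\le\eta\|g_a\|$. By Lemma 4.3 we may take $Z=Z_1+Z_2+Z_3+Z_4$, where
$$Z_1=\|a-\eta g_a\|^2-\|a\|^2,\qquad Z_2=b'^\top Qb'-b^\top Qb,$$
$$Z_3=\Lambda n(\|b'\|^4-\beta^4),\qquad Z_4=C\eta\sqrt n\,\|g_a\|\,\|b'\|^2 .$$

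Set
$$Y=n(\beta^2+\varepsilon^2)+\nu^2,\qquad \Delta=\eta^2nU+\eta\varepsilon^2+\eta^3\nu^2 .$$
We have $e\le C(\beta+\varepsilon)$, $n\varepsilon^2\le1$, $\nu^2\le4/3$ and $\eta n\le1$. Together with Lemma 2.2, these give
$$\mathbb E\|g_b\|^2\le CY,\qquad \mathbb E\|g_a\|^2\le C\beta^2Y\le CU,\qquad n\eta^4Y^2\le C\Delta .\tag{4.5}$$
The same lemma gives $\mathbb Eg_b=Hb+O(\varepsilon)$ and $\mathbb E\langle a,g_a\rangle=b^\top Kb+O(\varepsilon\beta)$.

*The quadratic terms.* Using the covariance of $g_b$ from Lemma 2.2,
$$\mathbb EZ_1=-2\eta\,b^\top Kb+O(\eta\varepsilon\beta+\Delta),$$
$$\mathbb EZ_2=2\eta\,b^\top Kb-2\mu\eta\,b^\top Hb+\eta^2s^2(\mu\operatorname{tr}H-\operatorname{tr}K)+O(\eta\varepsilon\beta+\Delta).$$
The terms in $b^\top Kb$ cancel.

*The quartic term.* We have
$$\big|\|b'\|^4-\beta^4+4\eta\beta^2\langle b,g_b\rangle\big|\le C\big(\eta^2\beta^2\|g_b\|^2+\eta^4\|g_b\|^4\big).$$
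Moreover, $\beta^2\,\mathbb E\langle b,g_b\rangle\ge c\beta^4-C\varepsilon^4$ by Young's inequality. By (4.5) and $n\varepsilon^4\le\varepsilon^2$,
$$\mathbb EZ_3\le-c\Lambda\eta n\beta^4+C\Lambda\Delta .$$

*The change in $M$.* By Cauchy–Schwarz and (4.5),
$$\mathbb EZ_4\le C\eta\sqrt{nU}\,(\beta^2+\eta^2Y)\le C\eta(\sqrt n\beta^3+n\beta^4)+C\Delta .$$
Here we used $\eta\sqrt{nU}\cdot\eta^2Y\le\eta^2nU+\eta^4Y^2$.

*Choice of constants.* Add the four bounds and apply Lemma 4.3. With $c_1\le1\le C_1$ independent of $\mu$ and $\Lambda$,
$$\mathbb EZ\le-c_1\eta(\mu\beta^2+\Lambda n\beta^4)-\eta^2\nu^2(c_1\|a\|^2-C_1\mu)+C_1\eta(\varepsilon\beta+\sqrt n\beta^3+n\beta^4)+C_1\Lambda\Delta .$$
First set $\mu=c_1h/(8C_1)$. Next use
$$C_1(\varepsilon\beta+\sqrt n\beta^3)\le\tfrac12c_1\mu\beta^2+C(\varepsilon^2+n\beta^4)/\mu ,$$
and take $\Lambda$ large enough to absorb the terms in $n\beta^4$ and to ensure (4.2). Then take $c_0$ small enough to absorb the first and third terms of $\Delta$. This gives
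$$\mathbb EZ\le-c\eta U-c_1\eta^2\nu^2(\|a\|^2-h/4)+C\eta\varepsilon^2 .$$
Substitute $\|a\|^2\ge V-CU$ and decrease $c_0$ once more to obtain (4.3).

*Moments.* If $V\le4h$, then $n\beta^4\le1$ by (4.2), so $\beta\le1$ and $U\le2$. By Lemma 2.2, the parts of $Z_1,Z_2,Z_3$ that are linear in $g$ have $L^p$ norm at most
$$Cp\,\eta(\beta+n\beta^3)(e+s)\le Cp\,\eta(\beta+n\beta^3)(\beta+n^{-1/2})\le Cp\,\eta\sqrt U .$$
Each remaining term was bounded above by a product of at most four factors $\|g_a\|$ or $\|g_b\|$. By Hölder's inequality and (4.5), their total $L^p$ norm is at most $Cp^4(\eta\sqrt U+\Delta+\eta^2\nu^2)$. This implies (4.4). ∎

### 4.3 Proof of Theorem 4.1

Write $\nu_k^2=\sigma^2n/(m_kT')$. For any constants $c,C$ there is a constant $C'$ such that, whenever $\eta_k\le1/n$,
$$C\eta_k\varepsilon^2-c\eta_k^2\nu_k^2\le p_k:=C'\min\{\varepsilon^2/n,\ \varepsilon^4/\nu_k^2\}.\tag{4.6}$$
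Since $\sum_km_k\le N$,
$$\sum_kp_k\le C'\min\Big\{\frac{N\varepsilon^2}{n},\ \frac{TN\varepsilon^4}{\sigma^2n}\Big\}\le2C'c_* .$$
The last inequality holds because one of the two terms of $r$ is at least $r/2$. Choose $c_*$ so that this sum is at most $h/2$.

(a) By (4.3) and (4.6),
$$\mathbb EV(\theta_{k+1})-h/2\le(1-c\eta_k^2\nu_k^2)\big(\mathbb EV(\theta_k)-h/2\big)+p_k .$$
The factor on the right lies in $[0,1]$ and $V(\theta_0)=0$. Hence $\mathbb EV(\theta_k)\le h$ for all $k$. By (4.2) and convexity, $\mathbb E\|\hat a\|^2\le2h=2\delta^2/5$. Markov's inequality and Lemma 4.2 give the claim.

(b) We apply Lemma A.1 to $V(\theta_k)$, stopped when it first exceeds $4h$. Let $\lambda=3\log N/h$. Before the stopping time, (4.4) gives $\|Z\|_p\le Cp^4\eta_k$. Take $p=2\log N$. Since $\eta_k\le c_0/\log^5N$, Markov's inequality gives $\Pr[Z>1/\lambda]\le N^{-2}$.

Also by (4.4),
$$\lambda\,\mathbb EZ^2\le Cc_0\,(\eta_kU+\eta_k\varepsilon^2+\eta_k^2\nu_k^2).$$
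So when $V>h$, (4.3) and (4.6) give $\mathbb E[Z+\lambda Z^2]\le p_k$.

By Lemma A.1, with probability at least $1-2/N$ all iterates have $V\le4h$. They then have $\|a\|^2\le5h=\delta^2$, and so do their convex combinations. Lemma 4.2 completes the proof. ∎

## 5 The limits of tuning

This section proves the two parts of Theorem 1.2. We fix $\sigma>0$ and $T$, allow constants to depend on them, and take $m_k=1$.

### 5.1 Arbitrarily large steps

A large step destroys earlier progress with constant probability, and small steps cannot rebuild it in time.

**Theorem 5.1.** *Let $n=1$, and let Algorithm 1 also project $b_0$ onto $[-1,1]$. For every feasible initial point and every $N$, there is an acquiescent system such that, for every deterministic sequence $\eta_k\ge0$ and every $k\le N$,*
$$\mathbb E\,\mathcal E(\theta_k)\ge c/\sqrt N .$$

*Proof.* Here $\mathcal B$ is a symmetric subinterval of $(-1,1)$. Assume the initial $a$ is at most $0$; the other case is its mirror image. Take $G=\varepsilon z/(1+\rho z)$ with $\varepsilon^2=c_*/\sqrt N$.

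Write $u=b_1$ and $\psi(a)=\sum_{1\le j<T}\omega_ja^{2(j-1)}$. Then $1\le\psi\le T$, and $\psi'(a)\ge2a$ for $a\ge0$. Lemma 2.2 gives
$$\mathbb Eg_a=\tfrac12u^2\psi'(a)+O(\varepsilon|u|),\qquad \mathbb Eg_u=u\psi(a)+O(\varepsilon),\qquad \mathbb Eg_u^2\ge s^2 .$$
Define
$$t=a\exp(-u^2/4T),\qquad x=(t-\rho/8)_+,\qquad V=x^4 .$$
Projection does not increase $V$. There is a constant $R\ge1$ such that $V=0$ at every feasible point with $|u|\ge R$.

*Small steps.* We claim that for $\eta$ below a small constant, the next value $V'$ satisfies
$$\mathbb EV'\le(1-c\eta^2)V+C\eta^3+C\varepsilon^4 .\tag{5.1}$$
If $|u|\ge2R$, then $V'\ne0$ requires $\eta|g_u|\ge|u|/2$. This has probability at most $C\eta^3$, because $\|g_u\|_3\le C|u|$. As $V'\le1$, the claim holds in this case.

If $|u|<2R$, then $g$ has bounded moments and $\mathbb Eg_a^2\le Cu^2$. The third derivatives of $V$ on $\mathbb R^2$ are $O((1+|a|)^4)$. So the second-order Taylor expansion has expected remainder $O(\eta^3)$. Where $x>0$, direct differentiation gives
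$$\mathbb E\langle\nabla t,g\rangle\ge\tfrac12tu^2-C\varepsilon|u|\ge cu^2-C\varepsilon^2,$$
$$\mathbb E\,g^\top\nabla^2t\,g\le-c+Cu^2,\qquad \mathbb E\langle\nabla t,g\rangle^2\le Cu^2 .$$
Therefore
$$\mathbb EV'-V\le x^3(-c\eta u^2+C\eta\varepsilon^2-c\eta^2)+C\eta^2x^2u^2+C\eta^3 .$$
The term $C\eta^2x^2u^2$ is absorbed by $-c\eta x^3u^2$ unless $x=O(\eta)$, in which case it is $O(\eta^4)$. Now (5.1) follows from $C\eta\varepsilon^2-c\eta^2/2=O(\varepsilon^4)$ and $V\le x^3\le1$.

Start from $V=0$ and take at most $N$ steps of size at most $\bar\eta$. By (5.1), $\mathbb EV\le C\bar\eta+CN\varepsilon^4$. Choose the constants $\bar\eta$ and $c_*$ to make this at most $\frac12(\rho/8)^4$. Then $t\le\rho/4$ at the end with probability at least $1/2$.

*Large steps.* Let $\eta>\bar\eta$. Given the past and the current inputs, the new $u$ is Gaussian with standard deviation $\eta s\|X(zw)\|$. By the Paley–Zygmund inequality, $\|X(zw)\|^2\ge1/2$ with probability at least $1/12$. So from any state, the new point has $|u|\ge R$, and hence $V=0$, with probability at least $c$.

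*Conclusion.* Apply the small-step bound after the last large step before time $k$, or from time $0$ if there is none. With probability at least $c$, the iterate $\theta_k$ has $t\le\rho/4$. Then either $a\le\rho/2$ or $u^2\ge4T\log2$.

The coefficients of $z$ and $z^2$ give $|u-\varepsilon|\le e$ and $|au-\rho\varepsilon|\le e$, and so $|a-\rho|\varepsilon\le2e$. In both cases $e\ge\rho\varepsilon/4$. ∎

### 5.2 Separate learning rates

The system (4.1) is small, which suggests training $a$ faster than $b$. We now hide the weak mode behind a strong one. The slow direction then moves $a$ and $b$ together.

**Theorem 5.2.** *Let $n=2$, $N\ge3$, and*
$$G=\frac z2+\frac{\varepsilon z^2}{1+\rho z},\qquad\varepsilon^2=\frac{c_*}{\sqrt N}.$$
*Start at $a=0$, $b=(0,\frac12,0)$. Use steps $\pi_a\eta_k$ for $a$ and $\pi_b\eta_k$ for $b$, where $\pi_a,\pi_b>0$ and $\max\{\pi_a,\pi_b\}=1$. Let $\eta_k\le c_0/\log^5N$ depend arbitrarily on the past. With probability at least $1-10/N$, every point in the convex hull of the iterates has excess risk at least $c/\sqrt N$. The constants do not depend on $\pi_a,\pi_b$.*

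*Proof.* Introduce the coordinates
$$v=\big(b_0,\ b_1-\tfrac12,\ b_2-\tfrac12a_1,\ -\tfrac12a_2\big),\qquad t=\frac{\pi_ba_1+\pi_ab_2/2}{\pi_b+\pi_a/4}.$$
The run starts at $(t,v)=0$. We have $a_1=t-\gamma v_2$ for a fixed $\gamma\in[0,2]$, $a_2=-2v_3$, and
$$G_\theta-z/2=v_0+(v_1z+v_2z^2+v_3z^3)\,w .$$
Let $g_t,g_v$ be the gradients in these coordinates. An unprojected step is
$$t'=t-\eta\pi g_t,\qquad v'=v-\eta Sg_v,$$
where
$$\pi=\frac{\pi_a\pi_b}{\pi_b+\pi_a/4},\qquad S=\operatorname{diag}(S_0,\dots,S_3)=\operatorname{diag}\big(\pi_b,\ \pi_b,\ \pi_b+\tfrac14\pi_a,\ \tfrac14\pi_a\big).$$
Note that $\pi/4\le S_i\le5/4$ for all $i$, and $S_2\ge1/4$.

We show that the iterates stay in the box $|t|\le\delta$, $\max_i|v_i|\le2\kappa$. The constants are chosen in the order $\delta$, $\mu$, $\kappa$, and then $c_*,c_0$, each small in terms of the earlier ones. Put $h=\delta^2/5$.

In the box, $\|a\|\le C\delta$. Comparing coefficients of $z^4$ as in Lemma 4.2 gives $e\ge\rho^2\varepsilon-C\delta(e+2\varepsilon)$, so $e\ge c\varepsilon$. The box is convex, so staying in it proves the theorem.

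*Gradients.* In this proof, $H(t)$ denotes the Gram matrix in $\langle\cdot,\cdot\rangle_T$ of $1$ and $z^i/(1+tz)$ for $i=1,2,3$. Let $K=\frac12\dot H$, where the dot is $d/dt$. Then $H(0)=I$, and $H_{ii}=\sum_j\omega_{i+j}t^{2j}$ for $i\ge1$. It follows that
$$t\operatorname{tr}(SK)\ge S_2t^2\ge t^2/4 .$$
In the box, Lemma 2.2 gives
$$\mathbb Eg_v=Hv+O(\|v\|^2+\varepsilon),\qquad \mathbb Eg_t=v^\top Kv+O(\|v\|^3+\varepsilon\|v\|),$$
$$\mathbb E\,g_vg_v^\top=s^2H+O(\|v\|+\varepsilon^2),\qquad \big\|\|g_v\|\big\|_p\le Cp,\qquad\|g_t\|_p\le Cp\|v\| .$$
Taking $p=3\log N$ shows that a step from the box has length at most $\delta$ except with probability $N^{-3}$. Such a step is not projected.

*The potential.* For $|t|\le1/2$ let $M(t)$ solve $HSM+MSH=2K$. We claim that $\|SM\|\le C\|K\|$, uniformly in $S$.

To see this, put $W=H^{1/2}SH^{1/2}$, $\tilde M=H^{-1/2}MH^{-1/2}$ and $\tilde K=H^{-1/2}KH^{-1/2}$. Then $W\tilde M+\tilde MW=2\tilde K$. In an eigenbasis of $W$, with eigenvalues $W_i>0$,
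$$(W\tilde M)_{ij}=\frac{2W_i}{W_i+W_j}\tilde K_{ij}.$$
Since $W\tilde M=H^{1/2}SMH^{-1/2}$, the claim follows. Differentiating the equation for $M$ and applying the claim again gives $\|S\dot M\|\le C$.

Define
$$Q(t)=\pi\big(\mu S^{-1}-tM(t)\big),\qquad V=t^2+v^\top Q(t)v,$$
and extend $Q$ by its endpoint values outside $[-1/2,1/2]$. Then $\|SQ\|\le C\pi$. Because $\pi\le4S_i$, the matrix $Q$ is bounded and Lipschitz. In particular $|V-t^2|\le h/2$ when $\max_i|v_i|\le2\kappa$.

An unprojected step increases $V$ by at most
$$Z=t'^2-t^2+v'^\top Q(t)v'-v^\top Q(t)v+C|t'-t|\,\|v'\|^2 .$$
In $\mathbb EZ$ the terms in $t\,v^\top Kv$ cancel, because $v^\top MSHv=v^\top Kv$. The main noise term is
$$\eta^2s^2\operatorname{tr}(SQSH)=\eta^2s^2\pi\big(\mu\operatorname{tr}(SH)-t\operatorname{tr}(SK)\big).$$
Thus, in the box,
$$\mathbb EZ\le\pi\Big[-c\mu\eta\|v\|^2+C\eta\big(\|v\|^3+\varepsilon\|v\|\big)-\eta^2s^2\big(t^2/4-C\mu\big)\Big],$$
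$$\|Z\|_p\le Cp^3\pi\big(\eta\|v\|+\eta^2\big).$$
If $V>h$, then $t^2\ge h/2$. With $\lambda=3\log N/h$, our choice of constants then gives
$$\mathbb E[Z+\lambda Z^2]\le\pi(C\eta\varepsilon^2-c\eta^2)\le C\varepsilon^4 .$$
These bounds sum to at most $h$ over $N$ steps.

*The other coordinates.* Suppose $|v_i|>\kappa$ at a point of the box. Since $H=I+O(\delta)$, we have $v_i\,\mathbb E(g_v)_i\ge\kappa^2/2$. So the unprojected increment $Z^{(i)}$ of $v_i^2$ satisfies
$$\mathbb E\Big[Z^{(i)}+\frac{3\log N}{\kappa^2}(Z^{(i)})^2\Big]\le-\eta S_i\kappa^2+C\eta^2S_i^2\log N\le0 .$$

*Conclusion.* Stop when $V>4h$ or some $v_i^2>4\kappa^2$. Before that time the iterate lies in the box. Apply Lemma A.1 to $V$ at level $h$ and to each $v_i^2$ at level $\kappa^2$. Condition (i) of that lemma follows from the moment bounds with $p=3\log N$. With probability at least $1-10/N$, the process never stops. ∎

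## Appendix A. Toolbox

The following is a standard exponential supermartingale argument. We write $\mathbb E_k$ for expectation given the past at time $k$.

**Lemma A.1.** *Let $N\ge3$, $h>0$ and $\lambda=3\log N/h$. Let $\Phi_k$ be adapted with $\Phi_0\le h$, and let $\tau\le N$ be a stopping time. Let $p_k\ge0$ be adapted with $\sum_kp_k\le h$, and let $Z_k$ be determined at time $k+1$. Suppose that whenever $k<\tau$:*

*(i) with conditional probability at least $1-N^{-2}$, we have $\Phi_{k+1}-\Phi_k\le Z_k\le1/\lambda$;*

*(ii) if $\Phi_k>h$, then $\mathbb E_k[Z_k+\lambda Z_k^2]\le p_k$.*

*Then with probability at least $1-2/N$, we have $\Phi_k\le4h$ for all $k\le\tau$.*

*Proof.* Let $D_k=\min\{Z_k,1/\lambda\}-p_k$ if $k<\tau$ and $\Phi_k>h$, and let $D_k=0$ otherwise. Since $\exp(x)\le1+x+x^2$ for $x\le1$, condition (ii) gives $\mathbb E_k\exp(\lambda D_k)\le1$.

By Markov's inequality, each sum $\sum_{i=j}^{k-1}D_i$ exceeds $h$ with probability at most $N^{-3}$. So with probability at least $1-2/N$, all these sums are at most $h$ and the event in (i) holds at every step before $\tau$.

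On this event, suppose $\Phi_k>h$ with $k\le\tau$. Let $j$ be the first time of the current excursion above $h$. Then $\Phi_j\le h+1/\lambda\le2h$, and
$$\Phi_k\le\Phi_j+\sum_{i=j}^{k-1}(D_i+p_i)\le4h .\qquad∎$$

## Appendix B. The rate of least squares

For comparison we record a routine bound on the minimizer of the same loss over all $N$ sequences.

**Proposition B.1.** *Let $N\ge CT^2$. With probability at least $0.9$, every $\theta\in\mathcal B\times\mathbb R^{n+1}$ whose empirical loss is at most that of $\theta^*$ satisfies*
$$\mathcal E(\theta)\le \frac{C\sigma^2n\log(T/n)}{TN}.$$

*Proof.* Use $X$, $\zeta$ and $s$ from Lemma 2.2 with $m=N$. In the orthonormal basis $z^j/\sqrt{\omega_j}$, $j<T$, the Gram matrix of $X$ has mean $I$ and entries of variance at most $3/N$. So with probability at least $0.95$, $\|XF\|^2\ge\frac12\|F\|_T^2$ for all $F$. The assumption on the loss then gives $e^2\le4\langle XE,\zeta\rangle$.

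There is a constant $\gamma>0$ with $|1-\gamma u|\le1-c$ on $\mathcal C$. Truncating the series $1/q_a=\gamma\sum_i(1-\gamma q_a)^i$ gives a polynomial of degree at most $jn$ within $C\exp(-cj)$ of $1/q_a$ on the unit disk.

Now $Eq_aq_{a^*}$ is a polynomial of degree at most $2n$ and norm at most $Ce$. By Lemma 2.1, the part of $E$ beyond degree $\ell=Cn\log(T/n)$ therefore has $\|\cdot\|_T$ at most $e\sqrt{n/T}$.

Let $\chi_j=\langle Xz^j,\zeta\rangle/\sqrt{\omega_j}$, so that $\mathbb E\chi_j^2=s^2$. Then
$$\langle XE,\zeta\rangle\le e\Big(\sum_{j\le\ell}\chi_j^2\Big)^{1/2}+e\Big(\frac nT\sum_{j<T}\chi_j^2\Big)^{1/2}.$$
The two sums do not depend on $\theta$. By Markov's inequality, the right side is at most $Ces\sqrt\ell$ with probability at least $0.95$. Hence $e^2\le Cs^2\ell$. ∎
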